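# Combinatorial Bandits with an Arbitrary Nonlinear Model: A Characterization of the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits with probabilistically triggered arms, where the means of the binary outcomes come from an arbitrary class $\mathcal F$ and the features are adversarial. We introduce an explicit quantity $\mathsf C(T)$, the *comb value* of $\mathcal F$. For every class and every horizon $T$, we show that the minimax regret over monotone combinatorial problems lies between $\Omega(\mathsf C(T))$ and $\tilde O(N+N\,\mathsf C(T/N))$, where $N=\log(|\mathcal F|T)$. The upper bound needs no smoothness condition on the reward. It uses $\tilde O(m)$ calls per round to any approximation oracle, where $m$ is the number of base arms. Combs interpolate between the star number and the eluder dimension, and we show that those two quantities do not determine the regret, even together. For combinatorial logistic bandits in dimension $d$ with nonlinearity constant $\kappa$, the bound becomes $\tilde O(\min\{d\sqrt T+\kappa d^2,\sqrt{mdT}\})$. The second bound is free of $\kappa$, and a simpler algorithm attains it in polynomial time.

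## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), a learner repeatedly chooses an action built from base arms, such as a ranked list, a path or a seed set. The action triggers some of the arms and reveals their outcomes. The reward is usually nonlinear, and the offline problem is often NP-hard, so the learner works through an approximation oracle [8, 24, 31].

When there are many base arms, their means must be predicted from features. The theory has grown one model at a time, covering linear models [25], wide neural networks [18] and logistic models. For the last of these, Liu, Dai, Wang, Hajiesmaili and Lui [23] introduced combinatorial logistic bandits (CLogB). They proved $\tilde O(d\sqrt T+\kappa d^2)$ regret under a variance-modulated smoothness condition. This bound does not depend on the number $m$ of base arms, but $\kappa$ can be exponential in the norm of the parameter.

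Their aim was to learn at scale in nonlinear environments with binary outcomes, and the sigmoid is one instance of that aim. Their analysis does not say which other models scale, what replaces $\kappa$ in general, or what is possible when $\kappa$ is huge. We therefore ask:

*For an arbitrary nonlinear model of binary outcomes, what is the best possible regret, and can it be reached with only an approximation oracle?*

### 1.1 Our Contributions

We answer this question up to the factor $N=\log(|\mathcal F|T)$ and logarithms. Table 1 lists the results.

**Table 1.** Summary of results. Our rewards lie in $[0,1]$ and have variance at most $\sigma^2$. The constants $B_v,B_1$ are the smoothness coefficients of [23].

| Result | Model | Regret | Oracle calls per round |
|---|---|---|---|
| VA-CLogUCB [23] | logistic | $\tilde O(B_vd\sqrt T+B_1\kappa d^2)$ | $1$ |
| SimUCB (Theorem 1) | any | $O(\sqrt{mNT\log T})$ | $\tilde O(\sqrt{mT})$ |
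| **CertUCB (Theorem 2)** | any | $\tilde O(N+N\,\mathsf C(T/N))$ | $\tilde O(m)$ |
| **Lower bound (Theorem 3)** | every | $\Omega(\mathsf C(T))$ | unlimited |
| CertUCB (Corollary 1) | logistic | $\tilde O(\min\{\sigma d\sqrt T+\kappa d^2,\sqrt{mdT}\})$ | $\tilde O(m)$ |

First, we give a short algorithm, SimUCB, whose regret is nearly optimal in the worst case over classes. For CLogB it runs in polynomial time with time-varying features. To our knowledge, it gives the first CLogB bound with no $\kappa$ in any term.

Second, we characterize the regret of each individual class. This is our main result. The obstruction to learning is a *comb*: a sequence of $n$ blocks of $M$ features, where each feature may be better than it looks and earlier blocks say little about it. Suppose the possible gain per feature is $\delta$, the information per observation is $\eta$, and an action triggers at most $K$ arms. Then the comb forces regret of order
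$$\min\Big\{\sqrt{MT},\ \ \frac{nM\delta}{\eta},\ \ \frac Tn\min\{1,K\delta,\sqrt{K\eta}\}\Big\}.\tag{1}$$
The algorithm CertUCB shows that combs are the only obstruction, up to the factor $N$ and logarithms.

Third, we bound the comb value of the logistic model. We also give two classes with the same star number and eluder dimension, up to constants, whose regrets are $\Omega(T^{3/4})$ and $\tilde O(\sqrt T)$. Related work is discussed in Appendix A.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\nu\vee\nu'$ for the coordinatewise maximum. The symbol $\tilde O$ hides powers of $\log(mKT)$ and, for the logistic model, of the logarithm of the parameter norm. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. For Bernoulli laws it equals
$$h(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}.$$

## 2 Problem Setting

### 2.1 Combinatorial Bandit Model

**Base arms.** The learner knows a feature space $\mathcal X$ and a finite class $\mathcal F$ of functions $\mathcal X\to[0,1]$. The true model $f^*\in\mathcal F$ is unknown. In round $t\in[T]$, where $T\ge3$, the environment shows features $x_{t,1},\dots,x_{t,m}$ and a finite action set $\mathcal S_t$. Both may depend on the past. Arm $i$ has mean $\mu_{t,i}=f^*(x_{t,i})$. Within a round, we identify $f$ with the vector $(f(x_{t,i}))_{i\in[m]}$.

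**Actions and triggering.** An action is a known randomized procedure that triggers at most $K$ arms, one at a time. Whether to stop, and which arm comes next, may depend on earlier outcomes. Each trigger returns a fresh independent Bernoulli outcome. The learner observes the multiset $\tau$ of triggered arms and their outcomes. Sums over $\tau$ and the counts $|\tau\cap A|$ include multiplicity.

**Reward function.** The reward lies in $[0,1]$. It is determined by the observed outcomes and the internal randomness of the action. Let $P_{S,\nu}$ be the law of a run of $S$ when the means are $\nu\in[0,1]^m$, and let $\mathbb E_{S,\nu}$ be its expectation. The expected reward is $r(S;\nu)$, and $\mathrm{OPT}_t(\nu)=\max_{S\in\mathcal S_t}r(S;\nu)$.

**Approximation oracle and regret.** For a fixed $\alpha\in(0,1]$, $\mathrm{ORACLE}(\nu)$ returns some $S\in\mathcal S_t$ with $r(S;\nu)\ge\alpha\,\mathrm{OPT}_t(\nu)$. The regret is
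$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}_t(\mu_t)-r(S_t;\mu_t)\big).$$

### 2.2 Connections to Existing Models

**Comparison with CLogB.** CLogB takes $f_\theta(x)=\ell(\theta^\top x)$, where $\ell$ is the sigmoid. It fixes the action set and triggers each arm at most once. It permits an abstract triggering law and imposes a smoothness condition. We assume instead that triggering is sequential and that the reward depends only on triggered arms. All four applications in [23] have this form.

**Infinite classes.** An infinite class can be replaced by a subset that covers it to uniform accuracy $1/(KT^2)$. Coupling the at most $KT$ outcomes shows that the regret changes by $O(1)$. We then define $N$ using the size of the cover.

**Overview of the technical challenges.** Optimism pays for every feature of a long, narrow comb. Randomized exploration at a fixed rate keeps paying for a short, wide comb. The learner must choose between the two, round by round. It must also build its exploration distribution from a black-box oracle, using triggering probabilities computed under estimated means.

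### 2.3 Key Conditions and the Comb Value

**Condition 1 (Monotonicity).** If $\nu\le\nu'$, then $r(S;\nu)\le r(S;\nu')$ for every action $S$.

We assume Condition 1 throughout. We also fix $\sigma\in(0,1]$ such that the reward has variance at most $\sigma^2$ under every $P_{S,\nu}$. The choice $\sigma=1$ is always valid.

**Definition 1 (Comb).** Let $0<\eta\le\delta\le1$. A $(\delta,\eta)$-comb of length $n$ and width $M$ has a center $f_0\in\mathcal F$ and $n$ ordered blocks of $M$ *teeth* $u=(x_u,f_u)\in\mathcal X\times\mathcal F$. Write $v\preceq u$ if $v$ lies in the block of $u$ or in an earlier block, and put $h_{uv}=h(f_0(x_v),f_u(x_v))$. Every tooth must satisfy
$$f_u(x_u)\ge f_0(x_u)+\delta,\qquad h_{uu}\ge\eta,\qquad \sum_{v\preceq u}h_{uv}\le16\eta .$$

**Definition 2 (Comb value).** Let $\psi_{\delta,\eta}(a)=\min\{\delta a,\ \sigma\sqrt{\eta a}+\eta a\}$. The value of a comb at a real horizon $T$ is
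$$\sup_{0<a\le\min\{K,1/\eta\}}\ \psi_{\delta,\eta}(a)\,\min\Big\{\frac Tn,\ \frac{nM}{\eta a}\Big\}.$$
Let $\mathsf C_\sigma(T)$ be the supremum of this value over combs with $M\le m$ and $n\le T$, or $0$ if there are none. Put $\mathsf C=\mathsf C_1$.

**Remark 1 (Intuition).** An action that triggers a tooth $a$ times can create a reward gap of order at most $\psi_{\delta,\eta}(a)$, and it yields information of order $\eta a$. The learner must either spend $nM/(\eta a)$ rounds testing all the teeth or risk missing a good action for a block of $T/n$ rounds. Combs of length one are one-sided stars [16]. Combs of width one are one-sided eluder sequences [29].

**Lemma 1 (Closed forms).** The value of a comb is at most each of
$$2\sqrt{MT},\qquad \sigma\sqrt{MT}+nM,\qquad nM\delta/\eta,\qquad \delta\sqrt{KMT/\eta}.$$
For $\sigma=1$, it lies between expression (1) and twice that expression.

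## 3 Representative Applications

Table 2 lists the four applications of [23], together with influence maximization under edge-level feedback [31]. A reward with range $B$ is divided by $B$ to fit our model. In channel allocation and content delivery, the reward is a sum of independent indicators, which gives the stated variance.

**Table 2.** Logistic regret from Corollary 1, in the original units and up to logarithms. Every row also has the bound $B\sqrt{mdT}$.

| Application | Range $B$ | Variance at most | Regret |
|---|---|---|---|
| Learning to rank, packet routing | $1$ | $1/4$ | $d\sqrt T+\kappa d^2$ |
| Channel allocation, $K$ users | $K$ | $K/4$ | $d\sqrt{KT}+K\kappa d^2$ |
| Content delivery, $V$ users | $V$ | $V/4$ | $d\sqrt{VT}+V\kappa d^2$ |
| Influence maximization, $V$ nodes | $V$ | $V^2/4$ | $V(d\sqrt T+\kappa d^2)$ |

In the first three rows, the leading terms agree with those of VA-CLogUCB. Our $\kappa$ term carries the factor $B$, whereas theirs carries $B_1$.

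## 4 The SimUCB Algorithm and a Worst-Case Regret Bound

### 4.1 Prediction by Weighted Medians

We measure error by the information in one run, truncated at one:
$$D_S(\nu,\nu')=\mathbb E_{S,\nu}\min\Big\{1,\sum_{i\in\tau}h(\nu_i,\nu'_i)\Big\}.$$
The next lemma collects classical facts (compare [11, 19]). Lemmas 1–4 are proved in Appendix B.

**Lemma 2 (Change of means).** Let $H^2=H^2(P_{S,\nu},P_{S,\nu'})$ and $\Delta=\sum_{i\in\tau}|\nu_i-\nu'_i|$.

1. $D_S(\nu,\nu')/10\le H^2\le22\,D_S(\nu,\nu')$. In particular, $D_S(\nu',\nu)\le220\,D_S(\nu,\nu')$.
2. $|r(S;\nu')-r(S;\nu)|$ is at most both $\mathbb E_{S,\nu}\Delta$ and $3\,\mathbb E_{S,\nu}\min\{1,\Delta\}$.

Give each $f\in\mathcal F$ the weight $W_t(f)$, the square root of its likelihood on all outcomes before round $t$. Let $\hat\mu_{t,i}$ be a weighted median of the values $f(x_{t,i})$, chosen among those values. Let $\pi_t$ be the distribution from which the learner draws $S_t$, and put
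$$\mathcal E_t=\mathbb E_{S\sim\pi_t}D_S(\mu_t,\hat\mu_t).$$

**Lemma 3 (Prediction error).** For any learner, $\sum_{t\le T}\mathcal E_t\le40N$ with probability at least $1-1/T$. It suffices that each of the sets $\{f:f(x_{t,i})\le\hat\mu_{t,i}\}$ and $\{f:f(x_{t,i})\ge\hat\mu_{t,i}\}$ has at least a quarter of the weight.

### 4.2 Algorithm and Regret Bound

SimUCB runs an optimistic algorithm inside the predicted model and plays one of the simulated actions.

> **Algorithm 1: SimUCB, round $t$.** Let $n=\lceil\sqrt{mT\log T/N}\rceil$.
>
> 1. Compute $\hat\mu=\hat\mu_t$, and set $c_i=0$ for all arms.
> 2. For $k=1,\dots,n$:
>    - Set $U^k_i=\min\{1,\hat\mu_i+1/(1+c_i)\}$ and $S^k=\mathrm{ORACLE}(U^k)$.
>    - Simulate $S^k$ with means $\hat\mu$, and increase $c_i$ by one for each triggered arm.
> 3. Play $S^k$ for a uniformly random $k\in[n]$.

**Theorem 1.** Suppose that every action triggers each arm at most once. Then SimUCB has regret $O(\sqrt{mNT\log T})$.

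For the logistic model with $\|x\|_2\le1$, $\|\theta^*\|_2\le L$ and $L\ge1$, it can be implemented with $N=O(d\log(LKT))$. Apart from the oracle calls and simulations, this takes time polynomial in $d,m,K,T,L$.

**Discussion.** Some classes force regret $\Omega(\sqrt{mT\log|\mathcal F|/\log m})$ even when $K=1$ [4]. Theorem 1 is therefore nearly optimal in the worst case over classes. It does not exploit any structure that links different arms, which is the subject of Section 5.

*Proof idea.* The bonuses sum to $O(m\log n)$ over the simulation. If $U^k$ fails to be optimistic, the simulated runs have met large prediction errors. Lemma 2 transfers those errors to the real run, and Lemma 3 bounds their sum. See Appendix C.

## 5 The CertUCB Algorithm and a Regret Bound for Each Class

Let $\Lambda=\lceil\log_2(8mKT)\rceil$ and $\Gamma=2816\Lambda^2$. The algorithm takes a number $\rho\ge\max\{1,\mathsf C_\sigma(T/N)\}$ and sets $\varepsilon=\rho N/T$. It works at the *levels* $z=3\varepsilon2^k$ for $k=0,\dots,\Lambda$, with parameters
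$$\beta_z=\frac{z^2}{1152\,\Lambda\varepsilon\rho},\qquad p_z=\frac{\varepsilon}{8\Lambda^3z}.$$

### 5.1 Types and Automatic Smoothness

A pair $(p,p')$ with $p'-p\ge2^{-\Lambda}$ has *type* $j=(\delta_j,\eta_j)$, where $\delta_j$ and $\eta_j$ are $p'-p$ and $h(p,p')$ rounded down to powers of two. Since $\delta_j^2/2\le\eta_j\le\delta_j$, there are at most $4\Lambda^2$ types. Write $\psi_j=\psi_{\delta_j,\eta_j}$. This function is concave and strictly increasing, with $\psi_j(0)=0$. Let $a_{j,z}$ solve $\psi_j(a)=z$.

The next lemma takes the place of a smoothness condition.

**Lemma 4 (Automatic smoothness).** Let $\nu\le\nu'$. Let $A_j$ be the set of arms for which $(\nu_i,\nu'_i)$ has type $j$, and let $\bar a_j=\mathbb E_{S,\nu}\min\{|\tau\cap A_j|,1/\eta_j\}$. Then
$$r(S;\nu')-r(S;\nu)\le\Gamma\max_j\psi_j(\bar a_j)+1/T .$$

### 5.2 Building Certificates with the Oracle

Fix a round, its prediction $\hat\mu$, a set $\mathcal V\subseteq\mathcal F$ of surviving models, a target reward $v$ and a level $z$. We look for a cheap experiment that exposes every surviving model under which the benchmark is much larger than $v$. We use the following terms.

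- A model $f\in\mathcal V$ is a *type-$j$ witness at arm $i$* if $(\hat\mu_i,f(x_i))$ has type $j$.
- A *column* is a triple $(S,s,w)$ consisting of an action, a probability and a vector $w\in\mathbb R^m_{\ge0}$. Each column has a type. Its *mass* is $\sum_iw(i)$.
- Arm $i$ is *owned for type $j$* if $w(i)>0$ in some column of type $j$.
- Columns of one type are partitioned into *groups*. When a group $G$ is formed, we store the average $q_G$ of its vectors. This average does not change afterwards.

A group $G$ of type $j$ *refutes* $f$ if $I_G(f)\ge\beta_z$, where
$$I_G(f)=\sum_iq_G(i)\min\{\eta_j,\ h(\hat\mu_i,f(x_i))\}.$$

> **Procedure Certify$(v,z)$.** Start with no columns and repeat:
>
> 1. Let $U_i$ be the maximum of $\hat\mu_i$ and the values $f(x_i)$, $f\in\mathcal V$. Omit each $f$ that is a witness at $i$ of a type for which $i$ is owned.
> 2. Let $S=\mathrm{ORACLE}(U)$. If $r(S;\hat\mu)>v$, return **improve** with $S$. Otherwise, if $r(S;U)\le v+\Gamma z+1/T$, return **certified** with the current groups.
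> 3. Take $A_j,\bar a_j$ from Lemma 4 with $\nu=\hat\mu$ and $\nu'=U$. Choose $j$ maximizing $\psi_j(\bar a_j)$. Create a type-$j$ column $(S,s,w)$ with $s=a_{j,z}/\bar a_j$, with $w=0$ outside $A_j$, and with
> $$w(i)=s\,\mathbb E_{S,\hat\mu}\frac{|\tau\cap\{i\}|}{\max\{1,\eta_j|\tau\cap A_j|\}}\qquad(i\in A_j).$$
> 4. Make this column a group and trim it. While two groups of type $j$ have equal size, replace them by their union and trim the union.
>
> **To trim $G$:** let $B_G$ be the set of arms with $q_G(i)>0$ that have a type-$j$ witness not refuted by $G$. If $q_G(B_G)\ge a_{j,z}/(2\Lambda)$, stop the procedure and return **wide** with $G$. Otherwise, set $w(i)=0$ for all $i\in B_G$ in every column of $G$.

**Lemma 5 (Certificates).** The procedure stops after $O(m\Lambda^2)$ oracle calls and returns at most $4\Lambda^3$ groups. Moreover:

1. Every column has $s\le1$ and $s\,(v-r(S;\hat\mu))\le\Gamma z$.
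2. Every group has $I_G(f)\le|G|^{-1}\sum_{(S,s,w)\in G}s\,D_S(\hat\mu,f)$ for all $f$.
3. If the result is *certified*, then $\alpha\,\mathrm{OPT}_t(f)\le v+\Gamma z+1/T$ for every $f\in\mathcal V$ that no returned group refutes.

### 5.3 Algorithm and Regret Bound

> **Algorithm 2: CertUCB, round $t$.**
>
> 1. Compute $\hat\mu_t$. Let $\mathcal V_t=\{f:\sum_{t'<t}I_{G_{t'}}(f)\le17600N\}$, where the sum is over earlier wide rounds.
> 2. By binary search over $\{0,1/T,\dots,1\}$, find a target $v$ at which no level returns *improve*, and an action $S_0$ with $r(S_0;\hat\mu_t)\ge v-1/T$. Keep the outputs of Certify$(v,z)$ for all levels.
> 3. If some level returned *wide*, call the round wide. Let $z_t$ be the highest such level and $G_t$ its group. Otherwise put $z_t=0$.
> 4. Select at most one group: $G_t$, if it exists, with probability $1/2$, and each group of each certified level $z$ with probability $p_z$.
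> 5. If a group is selected, draw one of its columns $(S,s,w)$ uniformly and play $S$ with probability $s$. In all other cases play $S_0$.

The search in step 2 starts from the lower end $0$, with any action, and the upper end $1$, where *improve* is impossible. An *improve* result at the midpoint raises the lower end and supplies a new $S_0$. Otherwise the upper end is lowered.

**Lemma 6 (Few wide rounds).** Suppose that $T\ge N$ and that the sum of $I_{G_t}(f^*)$ over all wide rounds is at most $17600N$. Then, for each level $z$ and type $j$, at most $O(\Lambda N\rho/z)$ wide rounds have $z_t=z$ and $G_t$ of type $j$.

**Theorem 2.** For every class $\mathcal F$ and every approximation oracle, CertUCB with $\rho=\max\{1,\mathsf C_\sigma(T/N)\}$ makes $O(m\Lambda^4)$ oracle calls per round and satisfies
$$\mathrm{Reg}(T)=O\big(\Lambda^6N\,(1+\mathsf C_\sigma(T/N))\big).$$

**Discussion.** If all combs have width at most $M$, Lemma 1 gives regret $\tilde O(\sqrt{MNT})$, however large the eluder dimension is. Wider combs that are short contribute only a term that does not grow with $T$.

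The number of oracle calls does not depend on $|\mathcal F|$. The other steps scan $\mathcal F$ and evaluate expectations under known means, so we do not claim that CertUCB runs in polynomial time.

*Proof idea.* At a certified level, either the benchmark is close to $v$ or the true model is refuted. Lemma 3 pays for the second case. If there were many wide rounds, sampling some of them, and some arms in each, would give a comb of value greater than $\rho$. See Appendix D.

## 6 A Matching Lower Bound

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For every class $\mathcal F$, all $m,K,T$ and every learner, some environment satisfying Condition 1, with $\alpha=1$, has $\mathrm{Reg}(T)\ge c\,\mathsf C(T)$. Its features and action sets are fixed in advance.

**Discussion.** Let $\mathrm{Reg}^*$ be the minimax regret for given $\mathcal F,m,K,T$, with an exact oracle. Since $\mathsf C$ is nondecreasing, Theorems 2 and 3 give
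$$c\,\mathsf C(T)\ \le\ \mathrm{Reg}^*\ \le\ O(\Lambda^6N)\,(1+\mathsf C(T/N))\ \le\ O(\Lambda^6N)\,(1+\mathsf C(T)).$$For a Lipschitz-parametrized model of fixed dimension, $N=O(\log(KT))$. Its minimax regret is then determined up to logarithms, for all $m$, $K$ and $T$.

The dependence on $N$ cannot be dropped in general. We always have $\mathsf C(T)\le2\sqrt{mT}$, and the classes of [4] attain the upper bound up to logarithms. The lower bound concerns the hardest combinatorial problem for the class, and a particular application may be easier.

*Proof idea.* Present the blocks in order. Turn each tooth into an action that triggers its feature repeatedly and thresholds the count. Add a safe action that is slightly better under the center. See Appendix E.

## 7 Consequences for Specific Models

Let $\mathcal X$ lie in the unit ball of $\mathbb R^d$, and let $\Theta$ lie in the ball of radius $L\ge1$. Put $\kappa=\sup1/\dot\ell(\theta^\top x)$ and $\bar v=\sup\dot\ell(\theta^\top x)$, with both suprema over $\Theta\times\mathcal X$.

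**Corollary 1 (Logistic model).** CertUCB has regret
$$\tilde O\Big(\min\Big\{\min\{\sigma,\sqrt{K\bar v}\}\,d\sqrt T+\kappa d^2,\ \ \sqrt{mdT}\Big\}\Big).$$
For $m\le T$, some logistic model with $d=3$ and $L$ polynomial in $T$ forces regret $\Omega(\sqrt{mT})$.

Thus $\sqrt m$ is the necessary price of a bound that is only logarithmic in $L$. When every feasible mean is of order $1/\kappa$, the leading term becomes $d\sqrt{KT/\kappa}$. This gives, in that regime, the $\kappa^{-1/2}$ improvement that [23] asked about.

**Corollary 2 (Two known measures do not suffice).** Let $T$ be a fourth power and $m=\sqrt T$. There are two $\{0,1\}$-valued classes of size $O(T)$, each with star number $\Theta(\sqrt T)$ and eluder dimension $\Theta(T^{3/4})$, whose minimax regrets are $\Omega(T^{3/4})$ and $\tilde O(\sqrt T)$, respectively.

Both corollaries are proved in Appendix F.

## 8 Conclusion

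The comb value determines the minimax regret of contextual combinatorial bandits for every model class, up to the log-size of the class and logarithms. Any approximation oracle suffices for the upper bound. It remains open to find the exact dependence on $N$ for each class, and to implement CertUCB in polynomial time for models such as the logistic one.

# Appendix

Appendix A discusses related work. Appendix B proves Lemmas 1–4. Appendices C, D and E prove Theorems 1, 2 and 3, and Appendix F proves the corollaries.

## A Extended Related Works

**Logistic bandits.** Bounds with a $\kappa$-free leading term and an additive $\kappa$ term come from [3, 9]. Bakhtiari et al. [6] recover this form through a localized eluder dimension. For single-arm selection, a fully $\kappa$-free bound follows from regression reductions [14, 15] and improper logistic regression [13]. Our use of log-concave sampling follows [13].

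**Combinatorial bandits.** Triggering and its smoothness conditions were developed in [8, 24, 25, 31]. Monotone sequential procedures without features are studied in [5]. Qin and Zhang [27] treat general classes with additive rewards, semi-bandit feedback and exact linear optimization. We allow nonlinear rewards, triggering and approximation oracles, and we prove a lower bound for each class.

**Complexity measures.** The eluder dimension [29] gives upper bounds for optimism. Its relation to the star number is studied in [16, 22], and [16] connects both to gap-dependent regret.

The decision-estimation coefficient [10, 12] gives general upper and lower bounds that also differ by an estimation factor. Its algorithms solve a minimax problem over all actions. The contextual bound of [12] charges every round for the hardest context, whereas a comb records how long hard contexts can last. A related tradeoff between length and width appears in apple tasting [17, 28].

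Jin [20] proves the rate $d^{3/4}\sqrt T$, up to logarithms, for linear bandits with polynomially many adaptive arms. This illustrates how delicate the exact dependence on the size of a class can be.

**Borrowed tools.** We use tempered likelihood weights [33], confidence sets built from online predictions [1], exploration probabilities inversely proportional to a gap [2, 15], and the merging schedule of [7]. The variance inequality inside Lemma 4 is of the kind used in [30]. The reciprocal-count bonus of SimUCB is related to [21, 32].

## B Preliminaries

We use the following elementary facts. The function $\sqrt h$ is a metric, and $h(p,\cdot)$ grows as its argument moves away from $p$. For any two laws, $H^2\le\mathrm{TV}\le\sqrt2H$. Finally,
$$h\big(p,\tfrac{p+p'}2\big)\ge h(p,p')/16.\tag{2}$$
To see (2), let $\bar y$ be the midpoint of $y,y'\ge0$. Since $\sqrt{\bar y}+\sqrt y\le2(\sqrt{y'}+\sqrt y)$, we have $|\sqrt{\bar y}-\sqrt y|\ge|\sqrt{y'}-\sqrt y|/4$. Apply this to the probabilities of both outcomes.

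### B.1 Proof of Lemma 1

The minimum in Definition 2 is at most both $nM/(\eta a)$ and the geometric mean $\sqrt{MT/(\eta a)}$. The four upper bounds follow, using $\eta a\le1$ and $a\le K$.

Let $\sigma=1$. Then $\psi_{\delta,\eta}(a)\le2\min\{1,K\delta,\sqrt{K\eta}\}$, which completes the upper comparison with (1). For the lower comparison, take $a=\min\{K,1/\eta,n^2M/(\eta T)\}$. The value is then at least $(T/n)\min\{\delta a,\sqrt{\eta a}\}$. This is at least (1), because $\delta\ge\eta$. ∎

### B.2 Proof of Lemma 2

Work under $P_{S,\nu}$, with the internal randomness revealed at time zero. Let $Y_k$ be the square root of the likelihood ratio of $\nu'$ to $\nu$ after $k$ triggers. Let $h_k=h(\nu_i,\nu'_i)$ for the $k$th triggered arm $i$, with $h_k=0$ after the run stops. Put $Z_k=\sum_{l\le k}h_l$ and $D=\mathbb E\min\{1,Z_K\}$.

The sequence $h_k$ is predictable, and the conditional mean of $Y_k$ is $Y_{k-1}(1-h_k)$. Also, $Y_k^2$ is a supermartingale and $H^2=1-\mathbb EY_K$. Hence every stopping time $\varsigma\le K$ satisfies
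$$\tfrac12\mathbb E(1-Y_\varsigma)^2\le1-\mathbb EY_\varsigma=\mathbb E\sum_{k\le\varsigma}Y_{k-1}h_k\le H^2.\tag{3}$$

*Lower bound in part 1.* Stop when $Y_k<1/2$. By (3), this happens with probability at most $8H^2$. On the complementary event, $Z_K\le2\sum_kY_{k-1}h_k$. Thus $D\le10H^2$.

*Upper bound in part 1.* Let $\varsigma$ be the first time that $Y_k>2$ or $Z_k\ge1$, and let $\varsigma=K$ if neither happens. Since $Z_\varsigma\le2\min\{1,Z_K\}$, (3) gives $1-\mathbb EY_\varsigma\le4D$. Moreover,
$$Y_\varsigma-Y_K\le2(Y_\varsigma-1)^2+2\cdot\mathbf 1\{Z_K\ge1\}.$$
The right side has mean at most $18D$, so $H^2\le22D$.

*Part 2.* Couple the two runs using the same internal randomness and the same uniform variables. They coincide unless, at some trigger of an arm $i$ in the $\nu$-run, the uniform variable falls between $\nu_i$ and $\nu'_i$. A union bound gives $\mathbb E\Delta$.

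For the second bound, apply the union bound only until the accumulated differences reach one. This gives $\mathbb E\min\{2,\Delta\}+\Pr(\Delta\ge1)\le3\,\mathbb E\min\{1,\Delta\}$. ∎

### B.3 Proof of Lemma 3

Fix a round and a multiset $\tau$, and draw $f$ from the normalized weights. Let $Z=\sum_{i\in\tau}h(\mu_i,\hat\mu_i)$. Let $Z'_f$ be the part of this sum from arms where $\hat\mu_i$ lies weakly between $\mu_i$ and $f(x_i)$. Then $0\le Z'_f\le Z$ and $\mathbb E_fZ'_f\ge Z/4$. If $Z>0$, then
$$\min\Big\{1,\sum_{i\in\tau}h(\mu_i,f(x_i))\Big\}\ge\min\{1,Z'_f\}\ge\frac{Z'_f}Z\min\{1,Z\}.$$
Therefore $\mathbb E_fD_S(\mu,f)\ge D_S(\mu,\hat\mu)/4$.

Let $\Phi_t=\sum_fW_t(f)/W_t(f^*)$. Condition on everything before $S_t$ is drawn. By Lemma 2,
$$\mathbb E[\Phi_{t+1}/\Phi_t]=1-\mathbb E_{S\sim\pi_t}\mathbb E_fH^2(P_{S,\mu_t},P_{S,f})\le e^{-\mathcal E_t/40}.$$
Since $\Phi_1=|\mathcal F|$ and $\Phi_{T+1}\ge1$, we get $\mathbb E\exp(\sum_t\mathcal E_t/40)\le|\mathcal F|$. Markov's inequality finishes the proof. ∎

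### B.4 Proof of Lemma 4

Call a type *curved* if $\psi_j(\bar a_j)=\sigma\sqrt{\eta_j\bar a_j}+\eta_j\bar a_j$, and *linear* otherwise. We move from $\nu$ to $\nu'$ in three steps.

*Curved types.* Change these arms to obtain $\nu^1$, and let $H=H(P_{S,\nu},P_{S,\nu^1})$. Lemma 2 gives
$$H^2\le44\sum_{j\text{ curved}}\eta_j\bar a_j .$$
Let $e$ be the absolute change in expected reward. Center the reward at the midpoint of its two means and apply Cauchy–Schwarz. This gives $e^2\le4H^2(2\sigma^2+e^2/2)$. If $H^2\le1/4$, it follows that $e\le4\sigma H$. Otherwise $e\le1\le4H^2$.

*Linear types.* Next change these arms. Let $g$ be the sum of $\nu'_i-\nu_i$ over triggers of linear type, truncated at one. Since $\delta_j\ge\eta_j$,
$$\mathbb E_{S,\nu}\,g\le2\sum_{j\text{ linear}}\delta_j\bar a_j.$$
The inequality $q\le2p+2(\sqrt q-\sqrt p)^2$ for densities gives $\mathbb E_{S,\nu^1}g\le2\,\mathbb E_{S,\nu}g+4H^2$. By Lemma 2, this step changes the reward by at most $12\sum_{j\text{ linear}}\delta_j\bar a_j+12H^2$.

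*Arms without a type.* These change the reward by at most $K2^{-\Lambda}\le1/T$.

The total is at most $704\sum_j\psi_j(\bar a_j)+1/T$, and there are at most $4\Lambda^2$ types. ∎

## C Proof of Theorem 1

We may assume $m,N\le T$, since otherwise the bound is trivial. Fix a round. Let $\tau^k$ be the $k$th simulated triggered set, let $c_i^k$ be the counter before step $k$, and put $h_i=h(\hat\mu_i,\mu_i)$.

If $c^k_i=0$, then $U^k_i=1$. Otherwise, the inequality $y-b\le y^2/(4b)$ gives
$$(\mu_i-U^k_i)_+\le\tfrac14(1+c^k_i)(\mu_i-\hat\mu_i)^2\le c^k_ih_i .$$
Each arm is triggered at most once. Monotonicity and Lemma 2 therefore give
$$\mathrm{OPT}_t(\mu)-\mathrm{OPT}_t(U^k)\le\min\Big\{1,\sum_ic^k_ih_i\Big\}\le\sum_{l=1}^n\min\Big\{1,\sum_{i\in\tau^l}h_i\Big\}.$$
The right side has expectation $\sum_l\mathbb ED_{S^l}(\hat\mu,\mu)\le220\,n\,\mathbb E\mathcal E_t$.

Next, $\alpha\,\mathrm{OPT}_t(U^k)\le r(S^k;U^k)$. By Lemma 2,
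$$\mathbb E\sum_k\big(r(S^k;U^k)-r(S^k;\hat\mu)\big)\le\mathbb E\sum_k\sum_{i\in\tau^k}\frac1{1+c^k_i}\le m(1+\log n).$$
Finally,
$$r(S;\hat\mu)-r(S;\mu)\le\sqrt{44D_S(\mu,\hat\mu)}\le11nD_S(\mu,\hat\mu)+1/n.$$
Average over $k$, sum over rounds, and apply Lemma 3 together with $\mathcal E_t\le1$. This gives
$$\mathrm{Reg}(T)\le231\,n(40N+1)+\frac{T(m(1+\log n)+1)}n=O(\sqrt{mNT\log T}).$$

*Logistic implementation.* Replace sums over $\mathcal F$ by averages over the ball of radius $L$, so that $\Phi_1=1$ in Appendix B.3. Shrink the ball towards $\theta^*$ by the factor $1/(LKT)$. Each log-likelihood term is $1$-Lipschitz, so $W_{T+1}(\theta)\ge e^{-1}W_{T+1}(\theta^*)$ on the shrunken ball. Hence $\Phi_{T+1}\ge e^{-1}(LKT)^{-d}$, and Lemma 3 holds with $N=1+\log T+d\log(LKT)$.

The weights have the form $e^{-F}$ on a ball, where $F$ is convex with oscillation at most $LKT$. Such a density can be sampled to total variation error $\xi$ in time polynomial in $d$, the oscillation and $\log(1/\xi)$ [26].

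Take empirical medians of $O(\log(mT))$ samples per round, with $\xi$ inverse polynomial in $mT$. By Hoeffding's inequality, the quarter condition of Lemma 3 holds for all arms and rounds with probability at least $1-1/T$. The run then agrees with one in which invalid medians are replaced by exact ones. This changes the regret by $O(1)$. ∎

## D Regret Bound for CertUCB

If $T<N$, Theorem 2 is trivial. Assume $T\ge N$ and write $T_0=T/N$, so that $\rho=\varepsilon T_0$.

Suppose that $(f(x),f'(x))$ has type $j$ for some $f,f'\in\mathcal F$ and some $x$. This pair forms a comb with one tooth, whose value at $T_0$ is at most $\rho$. Hence
$$\psi_j(a)\le\max\{\varepsilon,\ \rho\,\eta_ja\}\qquad\text{for }0\le a\le\min\{K,1/\eta_j\}.\tag{4}$$
Each median is a value of a member of $\mathcal F$. So (4) applies to every type that occurs below.

### D.1 Proof of Lemma 5

*Part 1.* Suppose that step 3 is reached, and let $g=v-r(S;\hat\mu)\ge0$. Lemma 4 gives $\Gamma\psi_j(\bar a_j)\ge g+\Gamma z$. Thus $a_{j,z}\le\bar a_j\le\min\{K,1/\eta_j\}$. By concavity,
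$$s=\frac{a_{j,z}}{\bar a_j}\le\frac z{\psi_j(\bar a_j)}\le\frac{\Gamma z}{g+\Gamma z}.$$

*Part 2.* For any numbers $h_i\ge0$ and any $\tau$,
$$\frac{\sum_{i\in\tau\cap A_j}\min\{\eta_j,h_i\}}{\max\{1,\eta_j|\tau\cap A_j|\}}\le\min\Big\{1,\sum_{i\in\tau}h_i\Big\}.$$
Take expectations, and note that trimming only decreases the vectors.

*Part 3.* After a trim that does not return *wide*, a group refutes every witness of its type at every arm it still owns. An unrefuted $f\in\mathcal V$ is therefore never omitted in the last execution of step 1, so $f\le U$. Hence
$$\alpha\,\mathrm{OPT}_t(f)\le r(S;U)\le v+\Gamma z+1/T.$$

*Termination.* Fix a type $j$. An arm of $A_j$ is not owned for type $j$, so the columns of this type always have disjoint supports. Each starts with mass $a=a_{j,z}$.

Suppose that $k\le2m+1$ columns have been inserted without a *wide* result. Group sizes are powers of two, so each column has taken part in at most $\Lambda$ trims. A trim of $G$ removes total mass at most $|G|a/(2\Lambda)$. At least $ka/2$ mass therefore remains. At most $m$ columns are nonzero, and each has mass at most $a$. Hence $k\le2m$.

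So each type receives at most $2m+1$ columns. Its returned groups have distinct sizes, so there are at most $\Lambda$ of them. ∎

### D.2 Proof of Lemma 6

Write $(\delta,\eta)$ for the type, $a=a_{j,z}$ and $N'=17600N$. Let $\mathcal T$ be the set of rounds in question. Suppose, for a contradiction, that
$$k=|\mathcal T|\ge2304\,\Lambda N'\rho/z.$$
We fix the run and construct a comb of value greater than $\rho$.

**Step 1: dimensions.** By Appendix D.1, $a\le\min\{K,1/\eta\}$. In particular, $z=\psi_j(a)\le2$. Since $z>\varepsilon$, (4) gives $z\le\rho\eta a$. Define
$$Q=\frac{3\rho\eta a}z\ge3,\qquad n=\min\Big\{\frac z{3\varepsilon},\lceil Q\rceil\Big\},\qquad M=\lceil Q/n\rceil .$$
Then $n$ is a positive integer, and
$$n\le T_0,\qquad Q\le nM\le3Q,\qquad M-1\le9\varepsilon\rho\eta a/z^2.\tag{5}$$

**Step 2: sampling.** For $t\in\mathcal T$, let $\lambda_t$ be $q_{G_t}$ restricted to $B_{G_t}$ and normalized. For each arm $i\in B_{G_t}$, fix a type-$j$ witness $f_{t,i}\in\mathcal V_t$ that $G_t$ does not refute. Put
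$$g_{t,i}(f)=\min\{1,\ h(\hat\mu_{t,i},f(x_{t,i}))/\eta\}.$$
Since $q_{G_t}(B_{G_t})\ge a/(2\Lambda)$, every $f$ satisfies
$$\mathbb E_{i\sim\lambda_t}\,g_{t,i}(f)\le\frac{2\Lambda}{\eta a}I_{G_t}(f).\tag{6}$$
By (5) and the assumption on $k$,
$$\frac{8nM\Lambda N'}{k\eta a}\le\frac1{32}.\tag{7}$$
In particular, $k\ge2n$.

Sample $2n$ rounds of $\mathcal T$ uniformly without replacement. In each sampled round $t$, draw $2M-1$ arms independently from $\lambda_t$. Each draw $u=(t,i)$ is a candidate tooth, with $x_u=x_{t,i}$, $f_u=f_{t,i}$ and $\hat\mu_u=\hat\mu_{t,i}$.

Let $\iota_u$ be the sum of $g_v(f_u)$ over the other candidates $v$ in the same or an earlier round. Condition on $u$.

- By (5), (6) and $I_{G_t}(f_u)<\beta_z$, the same round contributes at most $(2M-2)\,2\Lambda\beta_z/(\eta a)\le1/32$ to $\mathbb E\iota_u$.
- Each earlier round is sampled with probability at most $2n/k$. Since $f_u\in\mathcal V_t$, (6) and (7) show that the earlier rounds contribute at most $1/32$.

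Call $u$ bad if $\iota_u\ge1$. This has probability at most $1/16$. The expected number of sampled rounds with at least $M$ bad candidates is then at most $n/4$. So, with probability at least $3/4$, there are $n$ rounds that each have $M$ candidates that are not bad.

The hypothesis on $f^*$, with (6) and (7), gives $\mathbb E\sum_vg_v(f^*)\le1/32$. Thus $\sum_vg_v(f^*)<1/16$ with probability at least $1/2$. Fix an outcome where both events occur, and keep those $nM$ candidates.

**Step 3: the comb.** The sums above are less than one, so none of their terms is truncated. For every kept $u$,
$$\sum_{v\preceq u,\,v\ne u}h(\hat\mu_v,f_u(x_v))<\eta,\qquad \sum_vh(\hat\mu_v,f^*(x_v))<\frac\eta{16}.$$
The first inequality forces the kept arms within a round to be distinct, so $M\le m$.

Take $f^*$ as the center. The pair $(\hat\mu_u,f_u(x_u))$ has type $(\delta,\eta)$. By (2), $f^*(x_u)$ lies below the midpoint of this pair, so $f_u(x_u)-f^*(x_u)\ge\delta/2$. The triangle inequality for $\sqrt h$ gives
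$$h_{uu}\ge\tfrac9{16}\eta\ge\tfrac\eta2,\qquad \sum_{v\preceq u}h_{uv}\le2\cdot3\eta+\tfrac{2\eta}{16}\le16\cdot\tfrac\eta2 .$$
We have found a $(\delta/2,\eta/2)$-comb. Since $\psi_{\delta/2,\eta/2}(a)\ge z/2$, its value at $T_0$ is at least
$$\frac z2\min\Big\{\frac{T_0}n,\frac{nM}{\eta a}\Big\}\ge\frac{3\rho}2.$$
This contradicts $\mathsf C_\sigma(T_0)\le\rho$. ∎

### D.3 Proof of Theorem 2

There are $O(\Lambda)$ targets and $O(\Lambda)$ levels, so Lemma 5 gives the number of oracle calls. The certified groups have total selection probability at most $\sum_z\varepsilon/(2z)\le1/3$. Step 4 of the algorithm is therefore well defined.

If a group $G$ is selected with probability $p$, Lemmas 2 and 5 give
$$p\,I_G(f^*)\le220\,\mathcal E_t.\tag{8}$$
Work on the event $\sum_t\mathcal E_t\le40N$. By (8), the sum of $I_{G_t}(f^*)$ over wide rounds is at most $17600N$. Thus $f^*\in\mathcal V_t$ for all $t$, and Lemma 6 applies. Summing over the $O(\Lambda^3)$ pairs of a level and a type gives
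$$\sum_tz_t=O(\Lambda^4N\rho).\tag{9}$$

The conditional regret of round $t$ is the sum of three terms.

**The benchmark term $\alpha\,\mathrm{OPT}_t(\mu_t)-v$.** Let $z'_t$ be the highest certified level at which a group refutes $f^*$, or $0$ if there is none. We have $p_z\beta_z=z/(9216\Lambda^4\rho)$, so (8) gives $z'_t=O(\Lambda^4\rho\,\mathcal E_t)$.

Let $z=\max\{3\varepsilon,2z_t,2z'_t\}$. If $z$ is a level, then it is certified and none of its groups refutes $f^*$. Lemma 5 bounds the term by $\Gamma z+1/T$. If $z$ is not a level, then $z>1$, because $\varepsilon\ge1/T$. The same bound then holds trivially.

**The exploration term $v-\mathbb E_{S\sim\pi_t}r(S;\hat\mu_t)$.** By part 1 of Lemma 5 and the choice of $S_0$, this is at most
$$\frac1T+\frac{\Gamma z_t}2+\sum_z4\Lambda^3p_z\Gamma z=O(\Lambda^2z_t+\Lambda^3\varepsilon).$$

**The prediction term $\mathbb E_{S\sim\pi_t}[r(S;\hat\mu_t)-r(S;\mu_t)]$.** Use monotonicity, and apply Lemma 4 with $\nu=\mu_t$ and $\nu'=\mu_t\vee\hat\mu_t$. Every type has $\eta_j\bar a_j\le D_S(\mu_t,\hat\mu_t)$. By (4), the term is at most $\Gamma(\varepsilon+\rho\,\mathcal E_t)+1/T$.

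The three terms total $O(\Lambda^3\varepsilon+\Lambda^2z_t+\Lambda^6\rho\,\mathcal E_t)$. By (9) and $T\varepsilon=N\rho$, their sum over rounds is $O(\Lambda^6N\rho)$. By Lemma 3, the complementary event contributes at most one. ∎

## E Proof of Theorem 3

Let $\sigma=1$. Fix a $(\delta,\eta)$-comb with $M\le m$ and $n\le T$. Fix $a\le\min\{K,1/\eta\}$, and write $\psi=\psi_{\delta,\eta}(a)$.

**Step 1: turning a tooth into a test.** Suppose $p'-p\ge\delta$ and $h(p,p')\ge\eta$. We construct a test that triggers one arm at most $K$ times, and at most $a$ times in expectation. Its output lies in $\{0,1\}$. Its mean is nondecreasing in the mean of the arm, and rises by at least $\psi/72$ from $p$ to $p'$.

If $a\le1$, trigger the arm with probability $a$ and output the outcome. Otherwise output zero. The increase is at least $a\delta\ge\psi$.

If $a>1$, use $k=\lfloor a\rfloor$ triggers. Binomial laws have monotone likelihood ratios, so a threshold on the count attains their total variation distance.

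To bound this distance from below, flip the outcomes if necessary so that $p\le1/2$, and let $b=|p'-p|$. Then $\eta\le h(p,p')\le b^2/p$. Choose $\zeta$ with $|1+\zeta|=1$ and
$$|\zeta|=\tfrac14\min\{1,(kp)^{-1/2},(kb)^{-1}\}.$$
Since $|1+p\zeta|^2=1-p(1-p)|\zeta|^2$, we have $|1+p\zeta|^k\ge15/16$. Put $\xi=(p'-p)\zeta/(1+p\zeta)$. Then $|\xi|\ge b|\zeta|$ and $k|\xi|\le1/2$, so $|(1+\xi)^k-1|\ge k|\xi|/2$. Comparing characteristic functions gives
$$2\,\mathrm{TV}\ge|(1+p'\zeta)^k-(1+p\zeta)^k|\ge\tfrac{15}{32}kb|\zeta|\ge\tfrac19\min\{k\delta,\sqrt{k\eta}\}.$$
Finally, $k\ge a/2$ and $\psi\le2\min\{a\delta,\sqrt{a\eta}\}$. Hence $\mathrm{TV}\ge\psi/72$.

**Step 2: the environment.** Keep the teeth $v$ with $\sum_{u:\,v\preceq u}h_{uv}\le32\eta$. The total of these sums is at most $16\eta nM$, so at least $nM/2$ teeth are kept.

Present each block for $\lfloor T/n\rfloor$ rounds, with one arm for each kept tooth. Any other arms are unused. For a kept tooth $u$, let $J_u$ be the test from Step 1 for the pair $(f_0(x_u),f_u(x_u))$. Offer an action $S_u$ that runs this test and pays
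$$\tfrac12+\tfrac12(J_u-\mathbb E_{f_0}J_u).$$
Also offer a safe action that triggers nothing and pays $1/2+g$, where $g=\psi/288$. In any leftover rounds, offer only the safe action.

All rewards lie in $[0,1]$ and are monotone. Under $f_0$, each unsafe play costs $g$. Under $f_u$, each safe play in the block of $u$ costs at least $g$.

**Step 3: change of measure.** Let $t_0=\min\{T/n,nM/(\eta a)\}$. Let $n_v$ be the expected number of plays of $S_v$ under $f_0$. If $\sum_vn_v>10^{-5}t_0$, the regret under $f_0$ is at least $10^{-5}gt_0$.

Otherwise, averaging over the kept teeth gives a kept $u$ with
$$\sum_{v\preceq u}a\,n_vh_{uv}\le\frac2{nM}\cdot32\eta a\cdot10^{-5}t_0\le64\cdot10^{-5},$$
where the sum is over kept teeth. The interaction up to the end of the block of $u$ is itself a sequential triggering procedure, so part 1 of Lemma 2 applies to it. Its laws under $f_0$ and $f_u$ are within total variation $\sqrt{44\cdot64\cdot10^{-5}}<1/4$.

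Under $f_0$, the probability of at least $T/(4n)$ unsafe plays is at most $4\cdot10^{-5}$. Each block has at least $T/(2n)$ rounds. So under $f_u$, with probability at least $1/2$, the safe action is played at least $T/(4n)$ times in the block of $u$. The regret is then at least $gt_0/8$.

In both cases the regret is $\Omega(\psi t_0)$. Choose the comb and $a$ so that $\psi t_0\ge\mathsf C(T)/2$. ∎

## F Proofs for Specific Models

### F.1 Proof of Corollary 1

Use an internal cover of $\Theta$, so that $N=O(d\log(LKT))$. The bound $\tilde O(\sqrt{mdT})$ follows from Theorem 2, Lemma 1 and the trivial bound $T$. For the other bound, it suffices to prove, for every horizon $T\ge1$,
$$\mathsf C_\sigma(T)=O\big(\min\{\sigma,\sqrt{K\bar v}\}\sqrt{dT}+\kappa d\log(2mKLT)\big).\tag{10}$$

Write $h=h(\ell(y),\ell(y+s))$ and $I=|\int_y^{y+s}\dot\ell^{1/2}|$. The derivative of $\arcsin\sqrt\ell$ is $\dot\ell^{1/2}/2$. Hence $h=1-\cos(I/2)$, and $I^2/\pi^2\le h\le I^2/8$.

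The function $\dot\ell$ is unimodal and at most $1/4$, and its logarithm is $1$-Lipschitz. For feasible predictors $y$ and $y+s$, this gives
$$\frac{s^2}{\pi^2\kappa}\le h\le\frac{s^2}{32},\qquad h\ge\frac{\dot\ell(y)}{27}\min\{s^2,1\},\qquad h\le\dot\ell(y)s^2\ \text{ if }|s|\le1.\tag{11}$$

Fix a comb with center $\theta_0$. Put $\vartheta_u=\theta_u-\theta_0$ and $\omega_u=\dot\ell(\theta_0^\top x_u)$. If $\eta\le1/(KT^2)$, its value is at most $2$, so assume otherwise.

**The number of teeth.** Order the teeth consistently with the blocks. Let $V_u$ be $\eta/L^2$ times the identity, plus the sum of $x_vx_v^\top$ up to and including $u$. By (11),
$$\vartheta_u^\top V_u\vartheta_u\le160\kappa\eta,\qquad(\vartheta_u^\top x_u)^2\ge32\eta.$$
Thus $x_u^\top V_u^{-1}x_u\ge1/(5\kappa)$. Each of these terms is at most the corresponding increase in $\log\det V_u$. Summing gives
$$nM\le5\kappa d\log(1+nML^2/\eta)=O(\kappa d\log(2mKLT)).$$

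**The gain of a tooth.** For any $p,p'$, we have $|p'-p|\le4\sqrt{p(1-p)h(p,p')}+2h(p,p')$. Therefore every tooth satisfies
$$\delta\le16\sqrt{\eta\omega_u}+32\eta.$$
If some $\omega_u\le432\eta$, then $\delta\le365\eta$. By Lemma 1, the value is at most $365nM$.

**The width.** Otherwise, every $\omega_u$ exceeds $432\eta$, and $\delta\le18\sqrt{\eta\bar v}$. By (11), $|\vartheta_u^\top x_v|<1$ whenever $u$ and $v$ share a block. Within that block,
$$\omega_u(\vartheta_u^\top x_u)^2\ge\eta,\qquad \sum_v\omega_v(\vartheta_u^\top x_v)^2\le432\eta .$$
So each vector $\sqrt{\omega_u}\,x_u$ has leverage score at least $1/432$ in its block. Leverage scores sum to at most $d$, which gives $M\le432d$. The second and fourth bounds of Lemma 1 now prove (10).

**The lower bound.** Let $n=\lceil\sqrt{T/m}\rceil$ and $k=nm$. Take $k$ equally spaced angles $\varphi_u$, and set
$$x_u=\frac{(\cos\varphi_u,\sin\varphi_u,1)}{\sqrt2},\qquad\theta_u=\lambda(\cos\varphi_u,\sin\varphi_u,-1),\qquad\theta_0=(0,0,-\lambda).$$
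Here $\lambda$ is a large constant multiple of $k^3$. Then $f_u(x_u)=1/2$, and all other means are at most $1/(100k)$. Any arrangement into $n$ blocks is a $(1/5,1/5)$-comb of width $m$. Its value is at least $\sqrt{mT}/10$, so Theorem 3 applies. ∎

### F.2 Proof of Corollary 2

For a binary class, a *star* is a set of points with a center such that, for each point, some member differs from the center there and nowhere else in the set. In an *eluder sequence*, agreement is required only at earlier points. The star number and the eluder dimension are the largest sizes of these objects [22].

Put $b=T^{1/4}$, so that $m=b^2$.

**The first class.** On $[b]\times[m]$, take the zero function and, for each $(k,i)$, the indicator of
$$\{(k,i)\}\cup\{(k',i'):k'>k\}.$$
In a star, the points where the center is zero share their first coordinate, and so do the points where it is one. The star number therefore lies between $m$ and $2m$. The eluder dimension is $bm$.

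The points form a $(1,1)$-comb of length $b$ and width $m$. By Lemma 1, its value is at least $T^{3/4}$. Apply Theorem 3.

**The second class.** Use $m$ isolated points and a chain of $bm$ further points. Take the zero function, the indicator of each isolated point, and the indicator of each final segment of the chain. The star number lies between $m$ and $m+2$, and the eluder dimension is $\Theta(bm)$.

In any comb, $h_{uu}=1$, so $\delta/\eta\le16$. Each $f_u$ differs from the center on at most $16$ teeth $v\preceq u$. A block therefore has at most $16$ chain teeth, as we see by considering its lowest one. Likewise, each isolated point occurs at most $16$ times in the whole comb, as we see by considering its last occurrence.

If $M\le32$, the value is $O(\sqrt T)$. If $M>32$, at least half of the teeth are isolated points, so $nM\le32m$. The value is then at most $16nM=O(\sqrt T)$. Theorem 2 completes the proof. ∎
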